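# Reaching the Hindsight Optimum over a Decentralized Network Through ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents receives convex cost functions for $T$ rounds and exchanges one message per arc in each round. We ask how accurately it can minimize the average of all these functions by the time the last one arrives. Regret bounds do not answer this question. We prove that the dimension-free minimax error has order $T^{-1/2}$ for arbitrary streams and $T^{-2/3}$ for i.i.d. streams, against $T^{-1}$ when all data are present at the start. Strong convexity squares the three rates. They are attained by a weighted and restarted alternating direction method of multipliers (ADMM). The lower bounds hold for all randomized algorithms, even with unlimited local computation and messages exponentially long in the dimension. The dependence on the network is determined up to logarithmic factors on every connected graph, and up to constants on the standard topologies.

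**Keywords** Multi-agent network · Decentralized optimization · Streaming data · Round complexity

**Mathematics Subject Classification** 90C25 · 68Q11

## 1 Introduction

Suppose that agent $i$ of a connected network of $n$ agents receives a convex cost $f_k^i$ at each time $k=1,\dots,T$, and talks to its neighbors once per time. Xu, Ling and Ribeiro [1] set these agents the goal of finding, at the end of the stream, a minimizer of

$$F(x)=\frac1{nT}\sum_{k=1}^T\sum_{i=1}^n f_k^i(x).\tag{1.1}$$

If $x_{T+1}^j$ is the final estimate of agent $j$, this goal is measured by the *terminal error*

$$\mathcal E=\max_j F(x_{T+1}^j)-\min F.\tag{1.2}$$

This is the final value, for the worst agent, of the "average loss" plotted in the experiments of [1]. The theorems of [1] bound something else: the regret of their online ADMM, called oDM, which charges each estimate only for the costs of its own time.

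Small regret does not make $\mathcal E$ small. On a regular network, give every agent the cost $|x-1|$ for $k\leqslant 2T/3$ and $|x+1|$ afterwards. Then oDM is a proximal point method with steps of order $T^{-1/2}$. For large $T$ it ends at $-1$, and its time average tends to $1/3$, while the minimizer of $F$ is $1$.

We therefore ask how small any algorithm can make $\mathcal E$. For $L$-Lipschitz costs on a ball of radius $D$, in high dimension and for large $T$, the answer is as follows.

| Stream | Convex: $\mathcal E/(LD)$ | $\mu$-strongly convex: $\mu\mathcal E/L^2$ |
|---|---|---|
| Arbitrary | $(\Lambda/T)^{1/2}$ | $\Lambda/T$ |
| I.i.d., or exchangeable | $(\Lambda/T^2)^{1/3}$ | $(\Lambda/T^2)^{2/3}$ |
| Constant (batch problem) | $\Lambda/T$ | $(\Lambda/T)^2$ |

Here $\Lambda$ is a network parameter defined in Sect. 2. The lower bounds hold with a parameter $\Lambda_0$ in its place, and $\Lambda/\Lambda_0=O(\log^{3/2}n)$ on every network.

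The rates come from one balance. In $t$ rounds a network can solve a fixed problem to accuracy $\Lambda/t$. Ignoring the last $t$ costs loses $t/T$ for an arbitrary stream, and $\sqrt t/T$ for an i.i.d. stream if the solver is stable. One might hope to do better by using the first $T-t$ rounds to prepare a warm start. The main result is that no use of these rounds improves the order in $T$.

Earlier work on streams measures other quantities. The minimax regret of decentralized online learning is known up to logarithmic factors [2]. Tracking the minimizer of the current cost is studied for smooth strongly convex costs in [3,4], and [4] already uses the idea of freezing the cost for several steps. Continual finite-sum minimization [5] asks for the minimizer of every prefix, but it is centralized and counts gradient evaluations. We know of no previous determination of the first two rows of the table.

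The closest work concerns the third row. Its exponents were proved optimal by Arjevani and Shamir [6] and by Scaman et al. [7] for algorithms whose iterates obey a linear span condition. The graphs in [7] are selected to have a given spectral gap. Matching algorithms appear in [7,8]. Our lower bound removes the span condition and applies to every graph. Our upper bound replaces the spectral factor by $\Lambda$, which is never larger and can be polynomially smaller. The unrestricted lower bounds in [9,10] concern total bits or exact linear programming, and do not give these rates.

The proofs borrow several tools. The upper bounds use the ergodic analysis of ADMM [1,11] and algorithmic stability [12,13] (see Lemma 4.1). The lower bounds use pointer chasing [14], which was applied to networks in [15] (see Lemma 4.2). We encode it in a chain of links like that of [6], using maxima over exponentially many directions as in [16]. The i.i.d. case needs a further construction (see Lemma 4.3), whose weighting of levels is inspired by learning graphs [17].

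## 2 Problem Statement

The network is connected and bidirectional, with $n\geqslant2$ agents, $m$ arcs and diameter $\sigma$. A *link* is a pair of opposite arcs, and $\mathcal N_i$ is the neighborhood of agent $i$. Estimates lie in $K=\{x\in\mathbb R^p:\|x\|\leqslant D\}$, and the minimum in (1.2) is over $K$.

**Assumption 2.1** Every $f_k^i$ is $L$-Lipschitz and $\mu$-strongly convex on $K$, where $0\leqslant\mu\leqslant L/(2D)$. The value $\mu=0$ is the convex case.

At time $k$, agent $i$ receives the whole function $f_k^i$ and then sends one message to each neighbor. After time $T$ it outputs $x_{T+1}^i$. The agents know the network and $T,L,D,\mu$. They may share a random seed, store their costs and compute without limit.

A stream is *constant*, *i.i.d.* or *exchangeable* if the sequence of tuples $(f_k^1,\dots,f_k^n)$, $k=1,\dots,T$, has that property. Exchangeable streams include i.i.d. streams and fixed data sets in random time order. To treat all $\mu$ together, we measure accuracy by

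$$\Delta(\varepsilon)=\min\{LD\varepsilon,\ L^2\varepsilon^2/\mu\}.$$

Two network parameters appear. The first is the largest mean deviation of a Euclidean configuration whose links have length at most one:

$$\Lambda=\max\Big\{\frac1n\sum_i\|x^i-\bar x\|:\ \|x^i-x^j\|\leqslant1\text{ on all links}\Big\},\qquad\bar x=\frac1n\sum_ix^i.$$

The second, a form of Gromov's separation distance [18], is

$$\Lambda_0=\max\Big\{\frac{|\mathcal V_1|}{n}\operatorname{dist}(\mathcal V_1,\mathcal V_2):\ \mathcal V_1,\mathcal V_2\text{ nonempty sets of agents of equal size}\Big\}.$$

**Proposition 2.2** *Let $g$ be the ratio of the second smallest to the largest eigenvalue of any nonzero Laplacian of the network with nonnegative link weights. Then*

$$\tfrac13\leqslant\Lambda_0\leqslant\Lambda\leqslant\min\big\{\sigma,\ (2g)^{-1/2},\ 8\sqrt{\ln m}\,(1+\ln\sigma)\Lambda_0\big\}.$$

*Proof* See Appendix 1.

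## 3 Algorithm Development

Lemma 4.3 of [1] converts constraint violation into disagreement at the price of the diameter. Giving each link its own penalty leads to a conversion governed by $\Lambda$. The argument is a variant of the duality in [19].

**Proposition 3.1** *There are link weights $w_{ij}\geqslant0$ with sum one such that all $x^1,\dots,x^n\in\mathbb R^p$ satisfy*

$$\frac1n\sum_i\|x^i-\bar x\|\leqslant\Lambda\Big(\sum_{\{i,j\}}w_{ij}\|x^i-x^j\|^2\Big)^{1/2}.\tag{3.1}$$

*Proof* See Appendix 2.

Fix $\varepsilon\in(0,1/2]$ and put $\lambda=\max\{\mu,L\varepsilon/D\}$, so that $\Delta(\varepsilon)=L^2\varepsilon^2/\lambda$. The algorithm has $J=\lceil\log_2(1/\varepsilon)\rceil$ stages. Stage $\ell$ runs $S_\ell=\lceil4\Lambda2^\ell\rceil$ iterations with penalty $\rho_\ell=\lambda\Lambda2^\ell/8$, and then computes one network average in $2\sigma$ rounds. The total duration is

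$$t=\sum_{\ell=1}^J(S_\ell+2\sigma)\leqslant16\Lambda/\varepsilon+(2\sigma+1)J.\tag{3.2}$$

At time $T-t$, agent $i$ freezes its data and forms

$$\phi^i(x)=\frac1{T-t}\sum_{k=1}^{T-t}f_k^i(x)+\frac{\lambda-\mu}2\|x\|^2.$$

This function is $2L$-Lipschitz and $\lambda$-strongly convex on $K$. The iteration is a weighted version of (3.7)–(3.8) in [1], without the extra proximal term:

$$x_s^i=\operatorname*{argmin}_{x\in K}\ \frac1n\phi^i(x)+\langle\alpha_{s-1}^i,x\rangle+\rho_\ell\sum_{j\in\mathcal N_i}w_{ij}\Big\|x-\frac{x_{s-1}^i+x_{s-1}^j}2\Big\|^2,\tag{3.3}$$

$$\alpha_s^i=\alpha_{s-1}^i+\rho_\ell\sum_{j\in\mathcal N_i}w_{ij}(x_s^i-x_s^j).\tag{3.4}$$

**Algorithm 1** Frozen ADMM at agent $i$

1. Collect costs until time $T-t$, form $\phi^i$, and set $y_0=0$.
2. For $\ell=1,\dots,J$:
   - Set $x_0^i=y_{\ell-1}$ and $\alpha_0^i=0$.
   - For $s=1,\dots,S_\ell$, compute (3.3), exchange estimates with the neighbors, and compute (3.4).
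   - Compute $y_\ell=(nS_\ell)^{-1}\sum_j\sum_{s=1}^{S_\ell}x_s^j$ by passing averages up and down a breadth-first tree.
3. Output $x_{T+1}^i=y_J$.

## 4 Error Bounds

Sect. 4.1 gives one lemma for the upper bounds and two for the lower bounds. Sect. 4.2 combines them.

### 4.1 Supporting Lemmas

An accurate minimizer of the frozen problem may still do badly on the costs that arrive later. For exchangeable streams we therefore need the output of the algorithm to be stable as well.

**Lemma 4.1** *Let $y^*$ minimize $\Phi=\frac1n\sum_i\phi^i$ over $K$. Then*

$$\Phi(y_J)-\Phi(y^*)\leqslant8\Delta(\varepsilon),\qquad\|y_J-y^*\|\leqslant4L\varepsilon/\lambda.$$

*If each $\phi^i$ is replaced by a $\lambda$-strongly convex $\tilde\phi^i$ such that $\tilde\phi^i-\phi^i$ is $\zeta$-Lipschitz, then $y_J$ moves by at most $3\zeta/(2\lambda)$.*

*Proof* See Appendix 3.

The next lemma says that early communication does not help to follow pointers whose starting points arrive late. Write $[M]=\{1,\dots,M\}$. Let $N$ be a positive multiple of four, let $1\leqslant Q'\leqslant Q\leqslant M$, and let $\mathcal V_1,\mathcal V_2$ be sets of agents at distance $d\geqslant1$. Put $\tau=\frac N2\lceil d/2\rceil$. Draw the following independently and uniformly.

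- *Tables* $\pi_1,\dots,\pi_N:[M]\to[M]$. From time 1, the agents of $\mathcal V_1$ know the odd tables and those of $\mathcal V_2$ know the even tables.
- $Q-Q'$ *early labels* in $[M]$, known to all agents from time 1.
- A tuple $\mathbf a_0$ of $Q'$ *late labels* in $[M]$, revealed to all agents at time $\max\{1,T-\tau+1\}$.

Let $\mathbf a_s$ and $E_s$ be the entrywise images of the late and early labels under $\pi_s\circ\dots\circ\pi_1$.

**Lemma 4.2** *Consider any algorithm with $b$-bit messages, any $j\in\mathcal V_1$, and any even $s$ with $N/2<s\leqslant N$. Replacing $\mathbf a_s$ by an independent uniform tuple changes the law of $(x_{T+1}^j,E_s,\mathbf a_s)$ by at most $N\vartheta$ in total variation, where*

$$\vartheta=Q^2/M+\sqrt{QC/M},\qquad C=mTb+NQ\ln M.$$

*Proof* See Appendix 4.

In an i.i.d. stream the last costs look like all the others, so they cannot be singled out to carry the starting point. Instead, we force every good solution to contain a feature $V_A$ of the whole sample $A$. This feature becomes almost orthogonal to its old value when a few times $Q/R$ of the $Q$ samples are replaced. Each sample $a$ contributes a share $Y_{A,a}$ of the force.

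**Lemma 4.3** *Let $R\geqslant1$ be an integer. For the $Q$-element sets $A\subseteq[M]$ and $a\in A$, there are Euclidean vectors $X_A,V_A,Y_{A,a}$ such that*

$$\langle V_A,V_{A'}\rangle=\langle V_A,X_{A'}\rangle=(|A\cap A'|/Q)^R,\tag{4.1}$$

$$\langle Y_{A,a},X_{A'}\rangle=1\ \text{ if }a\in A\cap A',\qquad\frac1Q\sum_{a\in A}Y_{A,a}=V_A,\tag{4.2}$$

*and $\|X_A\|^2\leqslant2$, $\|Y_{A,a}\|^2\leqslant6QR$.*

*Proof* See Appendix 5.

### 4.2 Bounds of the Terminal Error $\mathcal E$

**Theorem 4.4** *Let Assumption 2.1 hold and let $t$ be as in (3.2). Algorithm 1 satisfies $\mathbb E\mathcal E\leqslant21\Delta(\varepsilon)$ in each of the following cases:*

1. *the stream is arbitrary and $T\geqslant t/\varepsilon$;*
2. *the stream is exchangeable and $T\geqslant\max\{2t,\sqrt t/\varepsilon\}$;*
3. *the stream is constant and $T>t$.*

*In cases 1 and 3 the bound holds without the expectation.*

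*Proof* See Appendix 6.

**Theorem 4.5** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\leqslant\Lambda_0/(32\sigma)$ and $p\geqslant c_0T\varepsilon^{-3}\ln(mTb/\varepsilon)$. For every randomized algorithm with $b$-bit messages, $\mathbb E\mathcal E\geqslant\Delta(\varepsilon)/40$ holds on*

1. *some deterministic stream, if $T\leqslant\Lambda_0/(768\varepsilon^2)$;*
2. *some i.i.d. stream, if $T\leqslant\sqrt{\Lambda_0}/(272\varepsilon^{3/2})$;*
3. *some constant stream, if $T\leqslant\Lambda_0/(64\varepsilon)$.*

*All these streams satisfy Assumption 2.1.*

*Proof* See Appendix 7.

For small $\varepsilon$, (3.2) gives $t\leqslant17\Lambda/\varepsilon$. Also, a deterministic constant stream is i.i.d. Solving the conditions for $\varepsilon$ shows that, for large $T$, the three minimax errors are at most an absolute constant times

$$\Delta\big(\sqrt{\Lambda/T}\big),\qquad\Delta\big(\Lambda/T+(\Lambda/T^2)^{1/3}\big),\qquad\Delta(\Lambda/T).$$

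In high dimension they are at least an absolute constant times the same expressions with $\Lambda_0$. For $T\geqslant\Lambda^2$ this is the table of Sect. 1.

*Remark (message length).* The two theorems apply to a common class of algorithms. Algorithm 1 sends points of $K$ and consists of linear maps and nonexpansive proximal maps. Its output is thus Lipschitz in errors added to the messages, with a constant independent of the costs and of $p$. With the other parameters fixed, rounding to $b=O(p\log p)$ bits adds at most $\Delta(\varepsilon)$ to the error. For such $b$, Theorem 4.5 applies in all large dimensions.

*Remark (topologies).* For a line, a square grid, a star and a complete graph, $\Lambda_0$ has the order of $\sigma$. The bounds then match up to constants, with $\Lambda$ of order $n$, $\sqrt n$, $1$ and $1$. They also match on expanders of bounded degree, where $\Lambda=\Theta(1)$ although $\sigma=\Theta(\log n)$. On the star, the spectral factor $g^{-1/2}$ is at least of order $\sqrt n$ for every weighting.

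Unlike oDM, Algorithm 1 stores its costs. For arbitrary streams, a small state cannot replace this storage. Related memory bounds for support vector machines are in [20].

**Proposition 4.6** *Let $\mu=0$ and let $T$ be even. Suppose that each agent sends $b$-bit messages and retains only $b$ bits from one time to the next. If $p\geqslant c_1\ln(mTb)$ for an absolute constant $c_1$, then $\mathbb E\mathcal E\geqslant LD/3840$ on some deterministic stream.*

*Proof* See Appendix 8.

## 5 Conclusion

We determined the rates at which a network can minimize the cumulative cost of a stream by the time the stream ends. For an arbitrary stream, the best normalized error is the square root of the batch error. Independence over time improves the exponent from $1/2$ to $2/3$, and no further.

Three questions remain open. The first is the logarithmic gap between $\Lambda_0$ and $\Lambda$ on general graphs. The second is the exact dependence on the dimension, since our lower bounds need $p$ polynomial in $T$. The third is the rate for costs with short descriptions, which agents could forward to each other.

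## Appendix 1: Proof of Proposition 2.2

Two disjoint sets of $\lfloor n/2\rfloor$ agents give $\Lambda_0\geqslant1/3$. For $\Lambda_0\leqslant\Lambda$, take $x^i=\operatorname{dist}(i,\mathcal V_1)$ and match $\mathcal V_1$ with $\mathcal V_2$. Each matched pair contributes at least $\operatorname{dist}(\mathcal V_1,\mathcal V_2)$ to $\sum_i|x^i-\bar x|$.

Let $x$ attain $\Lambda$. Clearly $\Lambda\leqslant\sigma$. For a weighted Laplacian $W$,

$$\lambda_2(W)\sum_i\|x^i-\bar x\|^2\leqslant\tfrac12\operatorname{tr}W\leqslant\tfrac n2\lambda_n(W),$$

which gives $\Lambda\leqslant(2g)^{-1/2}$.

Now let $\psi$ be a real function on the agents, with median zero, that changes by at most one along each link. The set $\{\psi>d-1\}$ has at most $n/2$ agents and is at distance at least $d$ from $\{\psi\leqslant0\}$. Hence it has at most $n\Lambda_0/d$ agents. Summing over $d=1,\dots,\sigma$ for $\pm\psi$ gives $\frac1n\sum_i|\psi_i|\leqslant2\Lambda_0(1+\ln\sigma)$. The mean deviation from $\bar\psi$ is at most twice this.

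Apply this bound, after shifting and scaling, to $\psi_i=\langle\omega,x^i\rangle$ with $\omega$ standard Gaussian. The expected mean deviation is $\sqrt{2/\pi}\,\Lambda$. The expected largest change along an arc is at most $\sqrt{2\ln m}$. Thus $\Lambda\leqslant4\sqrt{\pi\ln m}\,(1+\ln\sigma)\Lambda_0$. ∎

## Appendix 2: Proof of Proposition 3.1

Let $\mathcal Y$ be the set of vectors of squared link lengths of Euclidean configurations with mean deviation at least one. It is convex, because two configurations $x,x'$ can be combined into $(\sqrt\theta\,x^i,\sqrt{1-\theta}\,x'^i)_i$ and the square root is concave.

By the definition of $\Lambda$, the set $\mathcal Y$ misses the open convex set $\{y:y_e<\Lambda^{-2}\text{ for all links }e\}$. A separating functional $w$ must be nonnegative. Normalized to sum one, it satisfies $\langle w,y\rangle\geqslant\Lambda^{-2}$ on $\mathcal Y$. Homogeneity gives (3.1). ∎

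## Appendix 3: Proof of Lemma 4.1

Stack the local variables. Let $L_{\mathrm o}$ and $L_{\mathrm u}$ be the matrices of the quadratic forms

$$\|x\|_{\mathrm o}^2=\sum_{\{i,j\}}w_{ij}\|x^i-x^j\|^2,\qquad\|x\|_{\mathrm u}^2=\sum_{\{i,j\}}w_{ij}\|x^i+x^j\|^2.$$

Consider a stage with input $y$, output $y'$, length $S$ and penalty $\rho$. The gradient at $x_s$ of the smooth part of (3.3) is

$$v_s=\rho L_{\mathrm o}(x_1+\dots+x_s)+\rho L_{\mathrm u}(x_s-x_{s-1}).$$

By optimality, every $z\in K^n$ satisfies

$$\frac1n\sum_i\Big[\phi^i(x_s^i)-\phi^i(z^i)+\frac\lambda2\|x_s^i-z^i\|^2\Big]\leqslant\langle v_s,z-x_s\rangle.\tag{A.1}$$

For any sequence $e_0,\dots,e_S$, the inequality $\langle a-a',a\rangle\geqslant\frac12(\|a\|^2-\|a'\|^2)$ in the two seminorms gives

$$\sum_{s=1}^S\big\langle L_{\mathrm o}(e_1+\dots+e_s)+L_{\mathrm u}(e_s-e_{s-1}),e_s\big\rangle\geqslant\tfrac12\|e_1+\dots+e_S\|_{\mathrm o}^2-\tfrac12\|e_0\|_{\mathrm u}^2.\tag{A.2}$$

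*Accuracy.* Take $z^i=y^*$ and $e_s=x_s-z$, so that $L_{\mathrm o}z=0$ and $\|e_0\|_{\mathrm u}^2=4\|y-y^*\|^2$. Put $\hat x=\frac1S\sum_{s=1}^Sx_s$. Then (A.1), (A.2) and Jensen's inequality give

$$\frac1n\sum_i\phi^i(\hat x^i)-\Phi(y^*)\leqslant\frac{2\rho}S\|y-y^*\|^2-\frac{\rho S}2\|\hat x\|_{\mathrm o}^2.$$

By (3.1), replacing each $\hat x^i$ by $y'$ adds at most $2L\Lambda\|\hat x\|_{\mathrm o}$. Maximizing over $\|\hat x\|_{\mathrm o}$,

$$\Phi(y')-\Phi(y^*)\leqslant\frac{2\rho}S\|y-y^*\|^2+\frac{2L^2\Lambda^2}{\rho S}.$$

Let $r_\ell=4L2^{-\ell}/\lambda$, so that $\rho_\ell=L\Lambda/r_{\ell-1}$. Strong convexity and the Lipschitz bound give $\|y_0-y^*\|\leqslant r_0$. If $\|y_{\ell-1}-y^*\|\leqslant r_{\ell-1}$, then

$$\Phi(y_\ell)-\Phi(y^*)\leqslant4L\Lambda r_{\ell-1}/S_\ell\leqslant\lambda r_\ell^2/2,$$

and hence $\|y_\ell-y^*\|\leqslant r_\ell$. Taking $\ell=J$ proves the first claim.

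*Stability.* Mark the second run by tildes and put $e_s=x_s-\tilde x_s$. Add (A.1) with $z=\tilde x_s$ to its counterpart with $z=x_s$. Summing over $s$ and using (A.2),

$$\frac1{nS}\sum_{s,i}\big(\lambda\|e_s^i\|^2-\zeta\|e_s^i\|\big)\leqslant\frac{2\rho}S\|y-\tilde y\|^2.$$

We have $\zeta a\leqslant\lambda a^2/2+\zeta^2/(2\lambda)$ and $4\rho_\ell/(\lambda S_\ell)\leqslant1/8$. Jensen's inequality therefore gives

$$\|y'-\tilde y'\|^2\leqslant\zeta^2/\lambda^2+\tfrac18\|y-\tilde y\|^2.$$

Both runs start at zero, so $\|y_J-\tilde y_J\|^2\leqslant\frac87\zeta^2/\lambda^2$. ∎

## Appendix 4: Proof of Lemma 4.2

Let $Z$ consist of the seed, the early labels, $E_1,\dots,E_N$, and all messages sent before the late labels appear. Split the remaining times into $N/2$ consecutive periods of length at most $h=\lceil d/2\rceil$, and let all further periods be empty. Put $\Pi_0=(Z,\mathbf a_0)$. Let $\Pi_s$ consist of $\Pi_{s-1}$, the messages of period $s$, and $\mathbf a_s$. We use three facts.

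*(a) Given $\Pi_s$, the odd and even tables are independent.* Fix the seed and the labels. Each further item of $\Pi_s$ is a function of earlier items and of the tables of one parity. So the tables consistent with a value of $\Pi_s$ form a product set.

*(b) Given $\Pi_{s-1}$, each message of period $s$ depends on the tables of one parity only.* By induction on time, it depends only on tables held within distance $h-1$ of its sender, and $2(h-1)<d$.

*(c) Little is known about a table at a random tuple.* Let $\mathcal I$ be any part of $\Pi_N$ and let $\pi$ be one table. Let $\theta(\mathbf a)$ be the total variation distance from uniform of the law of $\pi(\mathbf a)$ given $\mathcal I$. We claim that $\mathbb E\theta(\mathbf a)\leqslant\vartheta$ for an independent uniform tuple $\mathbf a$.

The seed and labels are independent of $\pi$, and the rest of $\Pi_N$ has entropy at most $C$. Thus $I(\pi;\mathcal I)\leqslant C$. Choose at random $\lfloor M/Q'\rfloor\geqslant M/(2Q)$ disjoint tuples with distinct entries. The values of $\pi$ on them are independent, so their mutual informations with $\mathcal I$ sum to at most $C$. A random tuple with distinct entries therefore has mean information at most $2QC/M$. Pinsker's inequality gives the term $\sqrt{QC/M}$, and repeated entries have probability at most $Q^2/M$.

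Let $\delta_s$ be the expected distance from uniform of the law of $\mathbf a_s$ given $\Pi_{s-1}$. Since $\mathbf a_0$ is independent of $Z$ and the tables jointly, (c) gives $\delta_1\leqslant\vartheta$.

For the inductive step, use (b) to split the messages of period $s$ into $U$ and $U'$, where $U$ depends on the tables with the parity of $s$ and $U'$ on the others. Put $\mathcal I=(\Pi_{s-1},U')$. By (a), the law of $\pi_{s+1}$ given $\Pi_s$ is its law given $\mathcal I$. Likewise, the law of $\mathbf a_s$ given $\mathcal I$ is its law given $\Pi_{s-1}$. Apply (c) to $\pi_{s+1}$. As $0\leqslant\theta\leqslant1$,

$$\delta_{s+1}=\mathbb E\theta(\mathbf a_s)\leqslant\delta_s+\vartheta.$$

Finally, let $s>N/2$ be even. Then $\Pi_{s-1}$ contains $E_s$ and all messages. Given $\Pi_{s-1}$, the output $x_{T+1}^j$ depends only on the odd tables and $\mathbf a_s$ only on the even tables. They are conditionally independent by (a), and $\delta_s\leqslant N\vartheta$. ∎

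## Appendix 5: Proof of Lemma 4.3

Let $e_1,\dots,e_M$ be orthonormal and put $e_A=Q^{-1/2}\sum_{a\in A}e_a$. For $\nu=1,\dots,R$ define

$$\psi_\nu=e_A^{\otimes\nu},\qquad\chi_\nu=\frac{\sqrt Q}\nu\sum_{l=1}^\nu e_A^{\otimes(l-1)}\otimes e_a\otimes e_A^{\otimes(\nu-l)}.$$

The average of $\chi_\nu$ over $a\in A$ is $\psi_\nu$. Write $\psi'_\nu$ for the tensor of $A'$ and put $\kappa=|A\cap A'|/Q$. Then $\langle\psi_\nu,\psi'_\nu\rangle=\kappa^\nu$, and $\langle\chi_\nu,\psi'_\nu\rangle=\kappa^{\nu-1}$ when $a\in A\cap A'$. Distinct summands of $\chi_\nu$ have inner product $1/Q$, so

$$\|\chi_\nu\|^2=1+(Q-1)/\nu,\qquad\|\chi_\nu-\psi_\nu\|^2=(Q-1)/\nu.$$

With $W_\nu=(4\nu R)^{-1/4}$, take the orthogonal sums

$$X_A=\Big(\bigoplus_{\nu<R}W_\nu\psi_\nu\Big)\oplus\psi_R,\qquad V_A=0\oplus\psi_R,\qquad Y_{A,a}=\Big(\bigoplus_{\nu<R}\frac{\chi_\nu-\psi_\nu}{W_\nu}\Big)\oplus\chi_R.$$

Equation (4.1) and the average in (4.2) are immediate. For $a\in A\cap A'$,

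$$\langle Y_{A,a},X_{A'}\rangle=\sum_{\nu<R}(\kappa^{\nu-1}-\kappa^\nu)+\kappa^{R-1}=1.$$

Since $\sum_{\nu<R}\nu^{-1/2}\leqslant2\sqrt R$, we have $\|X_A\|^2\leqslant2$ and $\|Y_{A,a}\|^2\leqslant4QR+Q$. ∎

## Appendix 6: Proof of Theorem 4.4

Write $y=y_J$, $\Delta=\Delta(\varepsilon)$, $\theta=t/T$ and $F_\lambda=F+\frac{\lambda-\mu}2\|\cdot\|^2$. The added term lies in $[0,\Delta/2]$ on $K$, so

$$\mathcal E\leqslant F_\lambda(y)-\min F_\lambda+\Delta/2.$$

Also $F_\lambda=(1-\theta)\Phi+\theta\Psi$, where $\Psi$ is the regularized average of the costs of the last $t$ times and is $2L$-Lipschitz. In case 3, $F_\lambda=\Phi$ and Lemma 4.1 finishes the proof.

In case 1, $\theta\leqslant\varepsilon\leqslant1/2$. For every $x\in K$, Lemma 4.1 gives

$$F_\lambda(y)-F_\lambda(x)\leqslant8\Delta-\frac\lambda4\|x-y^*\|^2+2L\varepsilon\big(\|y-y^*\|+\|x-y^*\|\big)\leqslant20\Delta.$$

In case 2, the minimizer $x^*$ of $F_\lambda$ is unchanged by permutations of time. Thus $\mathbb E\Phi(x^*)=\mathbb E\min F_\lambda$, and $\mathbb E\Phi(y)\leqslant\mathbb E\min F_\lambda+8\Delta$.

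For $k\leqslant T-t<l$, let $\tilde y$ be the output after swapping times $k$ and $l$. Lemma 4.1 with $\zeta=2L/(T-t)$ gives $\|y-\tilde y\|\leqslant6L/(\lambda T)$. By exchangeability,

$$\mathbb E\big[f_l^i(y)-f_k^i(y)\big]=\mathbb E\big[f_k^i(\tilde y)-f_k^i(y)\big]\leqslant6L^2/(\lambda T).$$

Averaging over $i,k,l$ yields

$$\mathbb E[F_\lambda(y)-\Phi(y)]=\theta\,\mathbb E[\Psi(y)-\Phi(y)]\leqslant\frac{6tL^2}{\lambda T^2}\leqslant6\Delta.$$

Hence $\mathbb E\mathcal E\leqslant15\Delta$. ∎

## Appendix 7: Proof of Theorem 4.5

**Parameters.** Let $\mathcal V_1,\mathcal V_2$ attain $\Lambda_0$, with size $\beta n$ and distance $d$. Then $\Lambda_0=\beta d$ and $\varepsilon\leqslant\beta/32\leqslant1/64$. Set

$$N=4\Big\lfloor\frac\beta{32\varepsilon}\Big\rfloor,\qquad r=\min\Big\{\frac D2,\frac{\varepsilon L}{8\mu}\Big\},\qquad\gamma=\frac\varepsilon{100},\qquad M=(10mTbN)^8.$$

Then $\beta/(16\varepsilon)\leqslant N\leqslant\beta/(8\varepsilon)$, and $\tau=\frac N2\lceil d/2\rceil\geqslant\Lambda_0/(64\varepsilon)$. We use the tables and labels of Lemma 4.2, and attach a label $a_k$ and a weight $c_k$ to each time.

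- If $T\leqslant\tau$, take $Q=Q'=R=1$. Use the single label at all times, with $c_k=1$. This covers case 3, and also cases 1 and 2 when $T\leqslant\tau$.
- In case 1 with $T>\tau$, again take $Q=Q'=R=1$. Put $c_k=T/\tau$ at the last $\tau$ times and $c_k=0$ before.
- In case 2 with $T>\tau$, take $Q=T$, $Q'=\tau$ and $R=\lceil7T/\tau\rceil\leqslant8T/\tau$. Each time has its own label, the last $\tau$ labels are late, and $c_k=1$.

In all cases the hypotheses give

$$\varepsilon\sqrt{QR}\max_kc_k\leqslant1/12,\qquad(1-Q'/Q)^R\leqslant e^{-7}.\tag{A.3}$$

The choice of $M$ makes each of $N\vartheta$, $(N+1)Q^2/M$ and $2Q/\sqrt M$ smaller than $10^{-4}$.

**Costs.** We use the Johnson–Lindenstrauss lemma [21] in this form: for any $P\geqslant2$ vectors, some linear map into dimension $O(\gamma^{-2}\ln P)$ changes each inner product $\langle v,v'\rangle$, including those with $v=v'$, by at most $\gamma\|v\|\|v'\|$. Apply it to the vectors of Lemma 4.3 and keep their names. They now lie in $\mathbb R^q$ with $q=O(\varepsilon^{-2}Q\ln M)$. By linearity, the average in (4.2) remains exact.

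For $c_0$ large we have $(N+1)q\leqslant p$. Select disjoint blocks $x[0],\dots,x[N]\in\mathbb R^q$ of the coordinates of $x$, and define

$$z_0(A)=\langle V_A,x[0]\rangle,\qquad z_s(A)=\sqrt N\,\langle V_A,x[s]\rangle\quad(1\leqslant s\leqslant N),$$

$$h_a(x)=\max_{A\ni a}\big(r-\langle Y_{A,a},x[0]\rangle\big)_+,$$

$$g_s(x)=\frac1{\sqrt N}\max_A\big(z_{s-1}(A)-z_s(\pi_sA)-3\gamma r\big)_+.$$

The last maximum is over the $Q$-element sets on which $\pi_s$ is injective, and is zero if there are none. Put

$$G_1=\Big(\sum_{s\text{ odd}}g_s^2\Big)^{1/2},\qquad G_2=\Big(\sum_{s\text{ even}}g_s^2\Big)^{1/2}.$$

All these functions are convex and nonnegative. Each $h_a$ is $3\sqrt{QR}$-Lipschitz. Both $G_1$ and $G_2$ are 2-Lipschitz, because the $g_s$ of one parity are 2-Lipschitz in disjoint pairs of blocks.

Let $G^i$ be $G_1$ on $\mathcal V_1$, $G_2$ on $\mathcal V_2$, and zero elsewhere. The costs are

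$$f_k^i(x)=\frac\mu2\|x\|^2+\frac L8G^i(x)+\varepsilon Lc_kh_{a_k}(x).$$

By (A.3), their Lipschitz constant on $K$ is at most $L/2+L/4+L/4$. They reveal no more to an agent than Lemma 4.2 allows.

Let $\mathcal G$ be the event that the $Q$ labels and their successive images form $Q$-element sets $A_0,\dots,A_N$. It fails with probability at most $(N+1)Q^2/M$. On $\mathcal G$,

$$F(x)=\frac\mu2\|x\|^2+\frac{\beta L}8\big(G_1(x)+G_2(x)\big)+\frac{\varepsilon L}Q\sum_{a\in A_0}h_a(x).\tag{A.4}$$

**A good point exists.** On $\mathcal G$, let $x[0]=rX_{A_0}$ and $x[s]=rV_{A_s}/\sqrt N$, with all other coordinates zero. Then $\|x\|^2\leqslant4r^2\leqslant D^2$.

Whenever $\pi_s$ is injective on $A$, we have $|\pi_sA\cap A_s|\geqslant|A\cap A_{s-1}|$. So (4.1) gives $z_{s-1}(A)-z_s(\pi_sA)\leqslant3\gamma r$, and every $g_s$ vanishes. By (4.2) and (A.3), $h_a(x)\leqslant r\gamma\sqrt{12QR}\leqslant r/100$ for $a\in A_0$. Hence

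$$\min F\leqslant2\mu r^2+\varepsilon Lr/100\leqslant0.26\,\varepsilon Lr.\tag{A.5}$$

**Every good point follows the pointers.** On $\mathcal G$, for any $x$ and $s$, the average in (4.2) and a telescoping sum give

$$\frac1Q\sum_{a\in A_0}h_a(x)\geqslant r-z_0(A_0),$$

$$N(G_1+G_2)\geqslant\sqrt N\sum_{l=1}^Ng_l\geqslant z_0(A_0)-z_s(A_s)-3\gamma Nr.$$

Since $\beta/8\geqslant\varepsilon N$ and $3\gamma N\leqslant0.01$, it follows that $F(x)\geqslant\varepsilon L(0.99r-z_s(A_s))$. Also $F(x)\geqslant\frac\mu2\|x\|^2$. So every $x\in K$ with $F(x)<\varepsilon Lr/2$ satisfies

$$\|x\|^2\leqslant8r^2,\qquad z_s(A_s)>0.49r\ \text{ for all }s.\tag{A.6}$$

The norm bound uses $\|x\|\leqslant D$ if $r=D/2$, and the quadratic term otherwise.

**The output does not.** Let $x$ be the output of an agent of $\mathcal V_1$, and fix an even $s>N/2$. Replace $\mathbf a_s$ by an independent uniform tuple. Let $A$ be the set of its entries together with those of $E_s$. Put $V=V_A$ if $|A|=Q$, and $V=0$ otherwise.

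Condition on $(x,E_s)$ and let $V'$ be an independent copy of $V$. The two tuples are disjoint except with probability $Q^2/M$. So (4.1) and (A.3) give

$$\|\mathbb EVV^{\mathrm T}\|_{\mathrm F}=\big(\mathbb E\langle V,V'\rangle^2\big)^{1/2}\leqslant e^{-7}+\gamma+2Q/\sqrt M\leqslant0.0012.$$

Thus $\mathbb E\langle V,x[s]\rangle^2\leqslant0.0012\|x[s]\|^2$. By Markov's inequality and Lemma 4.2,

$$\mathbb P\big(\mathcal G\text{ and (A.6)}\big)\leqslant N\vartheta+\frac{0.0012N}{0.24r^2}\,\mathbb E\big[\|x[s]\|^2\,\mathbf 1\{\|x\|^2\leqslant8r^2\}\big].$$

Averaging over the $N/4$ choices of $s$ bounds this probability by $N\vartheta+0.16$.

Therefore, with probability at least $5/6$, the event $\mathcal G$ holds and $F(x)\geqslant\varepsilon Lr/2$. By (A.5) and $\varepsilon Lr\geqslant\Delta(\varepsilon)/8$,

$$\mathbb E\mathcal E\geqslant\tfrac56\cdot0.24\,\varepsilon Lr\geqslant\Delta(\varepsilon)/40.$$

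By averaging, we may fix the tables, and also the label when $Q=1$. The resulting streams are constant, deterministic and i.i.d., respectively. ∎

## Appendix 8: Proof of Proposition 4.6

Use the construction of Appendix 7 with two disjoint sets of $\lfloor n/2\rfloor$ agents, so that $\beta\geqslant1/3$. Take $\varepsilon=\beta/32$ and $Q=Q'=R=1$. The dimension needed is $O(\ln(mTb))$. Give agent $i$ the cost $\frac L4G^i$ during the first $T/2$ times and $2\varepsilon Lh_a$ afterwards, where $a$ is the late label. These costs are $L$-Lipschitz, and $F$ is again (A.4).

In Appendix 4, let $Z$ contain the messages of the first $T/2$ times and the agents' memories at time $T/2$. This preserves fact (a) and adds $nb$ to $C$, which leaves $N\vartheta<10^{-4}$. All later messages and outputs are functions of $\Pi_0$, so that proof applies with every period empty. Appendix 7 then gives $\mathbb E\mathcal E\geqslant LD\varepsilon/40\geqslant LD/3840$. ∎
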